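# A Compact Deterministic Linear Program that Beats the Factor L + 1 for Network Revenue Management with Logit Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear programming upper bounds for network revenue management under the multinomial logit model with disjoint consideration sets. Demand parameters may depend on time, and each itinerary takes one seat on each of at most $L$ flight legs. Kunnumkal and Topaloglu (2008) proved that their refined linear program becomes tight as the capacities and the horizon grow. At fixed capacities, the best general guarantee known for a linear programming bound is a factor of $L+1$. We give a linear program of polynomial size that remains asymptotically tight and, at all capacities, exceeds the optimal expected revenue by a factor of at most $5/3$ if $L=1$ and at most $L+1-1/500$ if $L\ge2$. When $L$ is one or a prime power, the standard and the refined linear programs can both be off by a factor arbitrarily close to $L+1$, and the factor for our linear program cannot be reduced below $L$.

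**Keywords:** revenue management; linear program; customer choice; performance guarantee

## 1. INTRODUCTION

The dynamic program for network revenue management with customer choice is too large to solve, and it is usually replaced by a deterministic linear program. The solution to the linear program suggests which itineraries to offer, and its optimal objective value bounds the revenue of every policy. Such a bound is informative only when it is close to the optimal revenue.

Kunnumkal and Topaloglu [11] refined the standard linear program of [5, 13] by imposing capacity constraints at every time period. Their main result is that the refined bound is asymptotically tight when the capacities and the horizon are scaled together. This result gives no guarantee at fixed capacities. There, the standard bound is within a factor of $L+1$ of the optimal revenue, where $L$ is the largest number of legs in an itinerary [14, 16]. We show that the refinement in [11] does not improve this factor in general.

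In this article, we go below $L+1$ for the multinomial logit model with disjoint consideration sets, which is the choice model that [11] use for computation. Our linear program has polynomial size and needs no column generation.

The proofs construct policies that make *dummy bookings*, which mark seats as taken although no customer has bought them. For parallel flights, dummy bookings keep the legs negatively dependent. For networks, they set seats aside at random, and these seats are later released to the itineraries that are hardest to serve.

Several lines of work are related. Zhang and Adelman [19] and Vossen and Zhang [18] study affine value function approximations. Kunnumkal and Talluri [9, 10] bound how much these tighten the standard linear program, prove that they are NP-hard to compute under the logit model, and develop compact relaxations. Our linear program is a relaxation of the same kind; what is new is its comparison with the optimal revenue. El Housni and Hennebelle [4] use a related availability constraint for a single customer. The factor 2 for single-leg itineraries appears in Gallego et al. [6], and the factor $L+1$ is due to Ma et al. [16]. Ma, MacRury and Zhang [14] use affine planes to show that $L+1$ is tight for the standard linear program, and they improve it under additional structure. Jasin and Kumar [8] and Li, Wang and Zhang [12] obtain bounded additive gaps as the horizon grows, with constants that depend on the instance. For online matching, Papadimitriou et al. [17] first used per-period constraints to beat the factor 2. Braverman et al. [2, 3] reach a guarantee of $0.678$ by discarding resources and exploiting negative dependence. We borrow this idea for parallel flights, together with the threshold rule of Alaei [1]. Our network policy builds on the exact attenuation used in [14].

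Our contributions are as follows. (1) For every $L\ge2$ and all capacities, we prove that our bound is within a factor of $L+1-1/500$ of the optimal revenue. (2) For $L=1$, we prove the factor $5/3$. (3) When $L$ is one or a prime power, we show that the bound of [11] has a worst-case factor of at least $L+1$, and ours has one of at least $L$. For these $L$, a constant saving is therefore the right order. (4) We attain the guarantees by polynomial-time policies, up to an arbitrarily small simulation error when $L\ge2$.

These results require the logit model and one seat per leg in each purchase, whereas the asymptotic result in [11] does not. They allow time-dependent demand, as [11] do, and this is the setting in which they improve on earlier guarantees. For stationary demand and $L=1$, the better factor $e/(e-1)$ is known [15].

Section 2 formulates the problem. Section 3 recalls the earlier linear programs and Section 4 presents ours. Section 5 compares them and states the main theorem. Section 6 proves the theorem by constructing control policies.

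## 2. PROBLEM FORMULATION

The sets of flight legs, itineraries, customer types and time periods are $\mathcal L$, $\mathcal J$, $\mathcal C$ and $\mathcal T=\{1,\dots,\tau\}$. Leg $i$ has integer capacity $c_i\ge1$. Itinerary $j$ earns $r_j\ge0$ and takes one seat on each leg in a set $\mathcal L_j$, where $1\le|\mathcal L_j|\le L$.

The consideration sets $\{\mathcal J_l:l\in\mathcal C\}$ partition $\mathcal J$, but different types may share legs. We write $\mathcal J_{il}=\{j\in\mathcal J_l:i\in\mathcal L_j\}$. At most one customer arrives in period $t$. She is of type $l$ with probability $\lambda_{lt}$, where $\sum_l\lambda_{lt}\le1$. Arrivals and choices are independent across periods. Itinerary $j$ has preference weight $v_{jt}>0$, and the no-purchase weight is normalized to one. With $v_t(\mathcal S)=\sum_{j\in\mathcal S}v_{jt}$, offering $\mathcal S$ sells $j\in\mathcal J_l$ with probability

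$$P_{jt}(\mathcal S)=\lambda_{lt}\,\frac{v_{jt}\,\mathbf 1(j\in\mathcal S)}{1+v_t(\mathcal S\cap\mathcal J_l)}.$$

Let $\mathcal O(n)$ consist of the sets of itineraries that use only legs with $n_i\ge1$, and let $a_j$ be the incidence vector of $\mathcal L_j$. The value functions satisfy $V_{\tau+1}=0$ and

$$V_t(n)=\max_{\mathcal S\in\mathcal O(n)}\Big\{\sum_jP_{jt}(\mathcal S)\,[r_j+V_{t+1}(n-a_j)-V_{t+1}(n)]\Big\}+V_{t+1}(n).$$

The optimal total expected revenue is $V^*=V_1(c)$. No randomized policy earns more.

## 3. DETERMINISTIC LINEAR PROGRAMS

The earlier linear programs choose a probability distribution $y_t$ over offer sets for each period. They maximize $\sum_t\sum_{\mathcal S}\sum_jr_jP_{jt}(\mathcal S)\,y_t(\mathcal S)$ and differ only in their constraints on the expected remaining capacities

$$q_{it}(y)=c_i-\sum_{u<t}\sum_{\mathcal S}\sum_{j:\,i\in\mathcal L_j}P_{ju}(\mathcal S)\,y_u(\mathcal S).$$

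The standard linear program [5, 13], with optimal objective value $Z_{LP}$, requires

$$q_{i,\tau+1}(y)\ge0\qquad\forall\,i.\tag{1}$$

The refined linear program [11], with optimal objective value $\zeta_{LP}$, requires

$$\mathbf 1(i\in\mathcal L_j)\sum_{\mathcal S\ni j}y_t(\mathcal S)\le q_{it}(y)\qquad\forall\,i,j,t.\tag{2}$$

We say that a set *uses* leg $i$ if one of its itineraries does. Let $\zeta^+$ be the optimal objective value under the stronger constraints

$$\sum_{\mathcal S\text{ uses }i}y_t(\mathcal S)\le q_{it}(y)\qquad\forall\,i,t,\tag{3}$$

which arise from affine approximations [18, 19]. All three linear programs have exponentially many variables.

## 4. A COMPACT DETERMINISTIC LINEAR PROGRAM

Given that a type $l$ customer arrives in period $t$, let $x_{jt}$ be the probability that she buys $j\in\mathcal J_l$ and $s_{lt}$ the probability that she buys nothing. Let $w_{ilt}$ be the probability that she is offered an itinerary in $\mathcal J_{il}$ and buys nothing. With all variables nonnegative, we solve

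$$Z_C=\max\ \sum_t\sum_l\sum_{j\in\mathcal J_l}\lambda_{lt}\,r_j\,x_{jt}\tag{4}$$

$$\text{subject to}\quad s_{lt}+\sum_{j\in\mathcal J_l}x_{jt}=1\qquad\forall\,l,t\tag{5}$$

$$x_{jt}\le v_{jt}\,w_{ilt}\quad\forall\,j\in\mathcal J_{il},\qquad w_{ilt}\le s_{lt}\qquad\forall\,i,l,t\tag{6}$$

$$w_{ilt}+\sum_{j\in\mathcal J_{il}}x_{jt}\le q_{it}\qquad\forall\,i,l,t\tag{7}$$

$$q_{it}=c_i-\sum_{u<t}\sum_l\sum_{j\in\mathcal J_{il}}\lambda_{lu}\,x_{ju}\qquad\forall\,i,t.\tag{8}$$

We also use (8) to define $q_{i,\tau+1}$, and we write

$$d_{jt}=\lambda_{lt}x_{jt}\ \ (j\in\mathcal J_l),\qquad X_{ilt}=\sum_{j\in\mathcal J_{il}}x_{jt},\qquad D_{it}=\sum_l\lambda_{lt}X_{ilt}=q_{it}-q_{i,t+1}.$$

Constraints (5) and (7) give $D_{it}\le\min\{1,q_{it}\}$, so $q_{i,\tau+1}\ge0$.

We call a nonnegative vector $(z_j:j\in\mathcal J_l)$ *attainable* in period $t$ if $\sum_jz_j+\max_jz_j/v_{jt}\le1$. The next lemma is known; see [7].

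**LEMMA 1:** If $z$ is attainable, then there is a random subset of its support under which a type $l$ customer buys each $j$ with probability $z_j$.

**PROOF:** Let $z_0=1-\sum_jz_j$ and $\mathcal S(u)=\{j:z_j>v_{jt}u\}$. Since $z_j/v_{jt}\le z_0$, the function $1+v_t(\mathcal S(u))$ integrates to $z_0+\sum_jz_j=1$ over $[0,z_0]$. Draw $u$ with this density and offer $\mathcal S(u)$. Itinerary $j$ is bought with probability $\int_0^{z_0}v_{jt}\mathbf 1(j\in\mathcal S(u))\,du=z_j$. □

The consideration sets are disjoint, so we can implement one attainable vector for each type by offering the union of these subsets. We do not need to observe the type.

**PROPOSITION 2:** We have $V^*\le\zeta^+\le Z_C\le Z_{LP}$ and $\zeta^+\le\zeta_{LP}$. If no two itineraries in the same consideration set share a leg, then $\zeta_{LP}\le Z_C$.

**PROOF:** Let $y_t$ be the distribution of the set offered by an optimal policy. The probability that this set uses leg $i$ is at most the probability that a seat remains, which is at most $q_{it}(y)$. Thus $V^*\le\zeta^+$. Since (3) implies (2), we have $\zeta^+\le\zeta_{LP}$.

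Given any $y$, draw $\mathcal S$ from $y_t$ and let $H_l=1/(1+v_t(\mathcal S\cap\mathcal J_l))$. Set

$$x_{jt}=\mathbb E[v_{jt}H_l\mathbf 1(j\in\mathcal S)],\qquad s_{lt}=\mathbb E[H_l],\qquad w_{ilt}=\mathbb E[H_l\mathbf 1(\mathcal S\cap\mathcal J_{il}\ne\emptyset)].$$

This preserves the objective value and the remaining capacities, and it satisfies (5) and (6). The left side of (7) is at most $\mathbb P(\mathcal S\cap\mathcal J_{il}\ne\emptyset)$. Hence (7) follows from (3), and also from (2) when $|\mathcal J_{il}|\le1$.

Finally, (5) and (6) make $(x_{jt}:j\in\mathcal J_l)$ attainable. Lemma 1 then yields distributions $y_t$ with the same objective value that satisfy (1), so $Z_C\le Z_{LP}$. □

## 5. COMPARISON OF THE DETERMINISTIC LINEAR PROGRAMS

We begin with an example that adapts the affine plane construction of [14].

**PROPOSITION 3:** Let $L$ be one or a prime power. There is a sequence of instances with $V^*\le1$ along which $\liminf\min\{Z_{LP},\zeta_{LP}\}\ge L+1$ and $\liminf Z_C\ge L$.

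**PROOF:** An affine plane of order $L$ has $L^2$ points and $L+1$ classes of lines. Each class partitions the points into $L$ lines of size $L$, and lines from different classes intersect. For $L=1$, take one point and two copies of the trivial class. The points are legs of capacity one, and all preference weights equal $v$.

In period $t\le L$, a customer of type $t$ arrives with probability one. She considers the lines of class $t$, each with revenue one. In period $L+1$, a customer of a further type arrives with probability $1/n$. She considers $n$ copies of each line of the last class, each with revenue $n$. At most one sale is possible, and waiting for the last period is worth at most one. Therefore $V^*\le1$.

In period $t\le L$, offer each line of class $t$ alone with probability $(1-1/n)/L$. In the last period, offer each copy alone with probability $1/(nL)$. This satisfies (1) and (2) and has objective value $[L(1-1/n)+1]\,v/(1+v)$.

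For problem (4)–(8), use only the type that arrives in each period $t\le L$, with $x_{jt}=v/(L(1+v))$ and $w_{ilt}=1/(L(1+v))$. The left side of (7) is $1/L\le q_{it}$, and the objective value is $Lv/(1+v)$. Now let $n$ and $v$ tend to infinity. □

The main result shows that $Z_C$ stays away from the factor $L+1$.

**THEOREM 4:** For every instance of the logit model in Section 2, we have $V^*\le Z_C\le\Gamma_LV^*$, where

$$\Gamma_1=\frac53,\qquad\Gamma_L=L+1-\frac1{500}\quad\text{for }L\ge2.$$

The theorem follows from Proposition 2 and Propositions 8 and 11 below.

Consider the regime of [11], where the demand parameters are stationary and the capacities and the horizon are multiplied by a common factor that tends to infinity. Gallego et al. [5] show that $Z_{LP}/V^*\to1$ in this regime. Proposition 2 therefore gives the following.

**COROLLARY 5:** In the model of Section 2, $Z_C/V^*\to1$ in the regime of [11]. The bounds of Theorem 4 also hold for $\zeta^+$, and they hold for $\zeta_{LP}$ if no two itineraries in the same consideration set share a leg.

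## 6. CONTROL POLICIES FROM THE COMPACT LINEAR PROGRAM

Fix an optimal solution to problem (4)–(8), so that $Z_C=\sum_t\sum_jr_jd_{jt}$. It is enough to find a policy that sells each $j$ in each period $t$ with probability at least $d_{jt}/\Gamma_L$. A *booking* is either a sale or a dummy booking. We let $Y_{it}$ be the number of bookings on leg $i$ before period $t$.

### 6.1. Control Policy for Parallel Flight Legs

Let $L=1$ and define

$$h(y)=\min\Big\{\frac23,\frac{1+2y}3\Big\},\qquad f(y)=\frac{2y}{3h(y)}=\max\Big\{y,\frac{2y}{1+2y}\Big\},\qquad F(y)=f(y)-\frac{2y}3.$$

We first prescribe the evolution of a single leg, following the threshold rule of [1]. Let $b_{it}=\min\{2/3,\mathbb P(Y_{it}<c_i)\}$. The leg is *active* in period $t$ when $Y_{it}$ falls in the lowest $b_{it}$ fraction of its distribution, with randomization at the threshold. Thus the activation probability is nonincreasing in $Y_{it}$ and is zero when $Y_{it}=c_i$. An active leg is booked with probability $\beta_{it}=2D_{it}/(3b_{it})$, and an inactive leg is not booked.

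**LEMMA 6:** We have $b_{it}\ge h(q_{it})$ and $\beta_{it}\le1$.

**PROOF:** We drop the index $i$ and use induction over the time periods. The first inequality implies the second, because $D_t\le\min\{1,q_t\}$ gives $\beta_t\le f(D_t)\le1$.

Let $g_t$ and $G_t$ be the mass and distribution functions of $Y_t$. We claim that

$$g_t(k)\ge\min\{g_t(k-1),1/3\}\quad\text{if }1\le k<c\text{ and }G_t(k-1)<2/3.\tag{9}$$

This is vacuous for $t=1$. Consider the step from $t$ to $t+1$. If $G_t(k-1)\ge2/3$, then the leg has never been active in state $k$. Hence $G_{t+1}(k)=1$, which gives (9).

Otherwise, the leg is active in all states below $k$. The probability $m$ that it is active in state $k$ is at most $\min\{g_t(k),\,2/3-g_t(k-1)\}$, and

$$g_{t+1}(k)=g_t(k)+\beta_t[g_t(k-1)-m],\qquad g_{t+1}(k-1)=(1-\beta_t)g_t(k-1)+\beta_tg_t(k-2).$$

If $g_t(k-1)\ge1/3$, then $m\le g_t(k-1)$, so $g_{t+1}(k)\ge g_t(k)\ge1/3$. If $g_t(k-1)<1/3$, then (9) gives $g_t(k-2)\le g_t(k-1)\le g_t(k)$, so $g_{t+1}(k)\ge g_t(k-1)\ge g_{t+1}(k-1)$. This proves (9).

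Suppose now that $b_t=G_t(c-1)<2/3$. By (9), $g_t$ is nondecreasing on $\{0,\dots,c-1\}$. Since $\mathbb EY_t=\frac23(c-q_t)$, we get

$$\frac{c+2q_t}3=\sum_{k<c}(c-k)\,g_t(k)\le\frac{c+1}2\,b_t.$$

This forces $q_t<1/2$, and then $b_t\ge\frac23\cdot\frac{c+2q_t}{c+1}\ge\frac{1+2q_t}3$. □

We now describe the policy in period $t$, dropping this index. Given $Y$, draw the activity indicators $A_i$ independently. For type $l$, let

$$\xi_{il}=\frac{2X_{il}}{3b_i},\qquad U_l=f(s_l)+\sum_i\xi_{il}A_i,\qquad z_j=\frac{2x_jA_i}{3b_i\max\{1,U_l\}}\quad(j\in\mathcal J_{il}).$$

Lemma 6 and constraints (6)–(7) give $\xi_{il}\le f(X_{il})$ and $2x_j/(3b_iv_j)\le f(w_{il})\le f(s_l)$. Hence $z$ is attainable, and we implement it by Lemma 1.

A seat on leg $i$ is then sold with conditional probability $\pi_i\le\beta_iA_i$. Independently across legs, we toss a coin with success probability $(\beta_iA_i-\pi_i)/(1-\pi_i)$, taken as zero if $\pi_i=1$. If the coin succeeds and the leg has no sale, we make a dummy booking on it. Each leg now evolves exactly as prescribed above.

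**LEMMA 7:** In each period, $\mathbb E\,\Phi(A)\le\mathbb E\,\Phi(\tilde A)$ for every supermodular $\Phi$, where the $\tilde A_i$ are independent Bernoulli variables with means $b_i$.

**PROOF:** Supermodularity is preserved by averaging. It is also preserved by coordinatewise maps that are all nondecreasing or all nonincreasing. It is therefore enough to prove the corresponding statement for $Y_t$, which we do by induction over the time periods.

Condition on $Y_t$ and $A$, and let $I$ be the vector of sale indicators. Averaging $\Phi(Y_{t+1})$ over the coins gives a supermodular function $\Psi(I)$, so that

$$\Psi(I)\ge\Psi(0)+\sum_iI_i\,[\Psi(e_i)-\Psi(0)],$$

where $e_i$ is a unit vector. Equality holds when $I$ has at most one nonzero entry, as it does here. Replacing $I$ by independent indicators with the same means can therefore only increase $\mathbb E\Psi(I)$.

It follows that $\mathbb E[\Phi(Y_{t+1})\mid Y_t]\le T\Phi(Y_t)$, where $T$ is the product of the single-leg transition kernels. Each leg moves up by at most one, so its next state can be written as a nondecreasing function of its current state, given an independent uniform variable. Thus $T\Phi$ is supermodular, and the induction assumption completes the proof. □

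**PROPOSITION 8:** If $L=1$, then the policy sells $j$ in period $t$ with probability at least $\frac35d_{jt}$.

**PROOF:** Fix $t$ and $j\in\mathcal J_{il}$, drop the indices $l$ and $t$, and put $x=X_i$. With $\ell(u)=(1-1/u)^+$ and $\ell(0)=0$, the sale probability is $\frac23d_j\,(1-\mathbb E[A_i\ell(U)]/b_i)$. We show that $\mathbb E[A_i\ell(U)]\le b_i/10$.

The identity $u(u-0.72)^2-1.3824(u-1)=(u-1.2)^2(u+0.96)$ gives

$$\ell(u)\le\psi(u):=[(u-0.72)^+]^2/1.3824.$$

Since $\psi$ is convex and nondecreasing, $\psi(\text{const}+\sum_k\xi_kA_k)$ is nonnegative, nondecreasing and supermodular. So is its product with activity indicators, and Lemma 7 applies to such products.

The variable $\xi_k\tilde A_k$ has mean $\frac23X_k$ and variance at most $\frac23X_kF(X_k)$. The maximum of $F$ on $[0,1/2]$ is $(4-2\sqrt3)/3$. The variance is therefore at most $0.1191X_k$ when $X_k\le1/2$.

Suppose first that $X_k\le1/2$ for all $k\ne i$. We apply Lemma 7 to $A_i\,\psi(f(s)+f(x)+\sum_{k\ne i}\xi_kA_k)$. Using $\sum_{k\ne i}X_k=1-x-s$, we obtain

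$$\frac{\mathbb E[A_i\ell(U)]}{b_i}\le\frac{[F(x)+F(s)-\frac4{75}]^2+0.1191(1-x-s)}{1.3824}.\tag{10}$$

Suppose next that $X_m=1-r>1/2$ for some $m\ne i$. Then $b_m=2/3$ and $\xi_m=1-r$. If $A_m=0$, then $U\le2r<1$, because $f(y)\le2y$. Hence

$$A_i\ell(U)\le A_iA_m\,\psi\Big(f(s)+f(x)+1-r+\sum_{k\ne i,m}\xi_kA_k\Big),$$

and Lemma 7 gives

$$\frac{\mathbb E[A_i\ell(U)]}{b_i}\le\frac23\cdot\frac{[0.28-\frac r3+F(x)+F(s)]^2+0.1191(r-x-s)}{1.3824}.\tag{11}$$

Appendix A shows that the right sides of (10) and (11) are at most $1/10$. □

Each $Y_{it}$ takes at most $\tau$ values, so this policy can be computed in polynomial time.

### 6.2. Control Policy for an Airline Network

Let $L\ge2$. We use the constants

$$\eta=\frac1{200},\qquad\gamma=\frac1{99},\qquad\rho=10,\qquad\delta=\frac1{50L},\qquad\epsilon=\frac\delta\rho,\qquad\alpha=\frac1{L+1-\eta}.$$

In period $t$, the policy selects an attainable vector $z$ for each type and then tosses an independent coin $\chi_t$ with $\mathbb P(\chi_t=1)=\epsilon$. If $\chi_t=0$, it implements $z$. If $\chi_t=1$, it offers nothing, simulates the outcome of implementing $z$, and records any simulated purchase as a dummy booking. In both cases, $j\in\mathcal J_l$ is booked with conditional probability $\lambda_{lt}z_j$. Our aim is to book $j$ with overall probability $\alpha d_{jt}$.

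We distinguish two kinds of itineraries in period $t$.

- Itinerary $j$ is *clear* if $Y_{it}<c_i$ for all $i\in\mathcal L_j$.
- Itinerary $j$ is *reopened* if all its legs have capacity one, $\sum_{i\in\mathcal L_j}Y_{it}=1$, this single booking is a dummy, and the leg $i\in\mathcal L_j$ that it occupies has $q_{it}\le\delta$.

In either case, every leg of $j$ has an unsold seat. Let $p_{jt}$ be the probability that $j$ is clear.

Fix a type $l$, drop the index $t$, and let $X=1-s_l$. If $X<1/2$, we use

$$\theta_j=\alpha/p_j,\qquad z_j=\theta_jx_j\mathbf 1(j\text{ clear}).\tag{12}$$

If $X\ge1/2$, we put $\theta_j=\min\{1,\alpha/p_j\}$ and define

$$N=\sum_{j\in\mathcal J_l}\theta_jx_j\mathbf 1(j\text{ clear}),\qquad M=\rho\sum_{j\in\mathcal J_l}x_j\mathbf 1(j\text{ reopened}),\qquad\phi=\frac{X-N}{\max\{X,M+\rho\delta\}}.$$

Note that $\phi\in[0,1]$. With $K_j=\rho\,\mathbb E[\phi\,\mathbf 1(j\text{ reopened})]$, we use

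$$z_j=\theta_jx_j\mathbf 1(j\text{ clear})+\theta'_j\,\rho\,\phi\,x_j\mathbf 1(j\text{ reopened}),\tag{13}$$

where $\theta'_j=(\alpha-p_j)/K_j$ if $p_j<\alpha$, and $\theta'_j=0$ otherwise.

Both rules give $\mathbb Ez_j=\alpha x_j$. We must show that they are well defined, that $\theta'_j\le1$, and that $z$ is attainable. Let $\gamma_i=\gamma\,\mathbf 1(c_i\ge2)$ and define the slack

$$\sigma_{jt}=L-\sum_{i\in\mathcal L_j}(1-\gamma_i)\Big(1-\frac{q_{it}}{c_i}\Big)\ \ge\ \sum_{i\in\mathcal L_j}\Big[\gamma_i+(1-\gamma_i)\frac{q_{it}}{c_i}\Big].\tag{14}$$

We argue by induction over the time periods. In the next two lemmas, we assume that the three properties above hold in every period $u<t$, along with $\theta_{ju}\le1/(1-\eta+\sigma_{ju})$.

**LEMMA 9:** We have $p_{jt}\ge\alpha(1-\eta+\sigma_{jt})$.

**PROOF:** We have $\mathbb P(Y_{it}\ge c_i)\le(1-\gamma_i)\,\mathbb EY_{it}/c_i$. For $c_i=1$ this is Markov's inequality, and Appendix B proves it for $c_i\ge2$. Since $\mathbb EY_{it}\le\alpha(c_i-q_{it})$, the union bound gives $p_{jt}\ge1-\alpha(L-\sigma_{jt})=\alpha(1-\eta+\sigma_{jt})$. □

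Only itineraries with slack below $\eta$ can therefore be clear too rarely. The next lemma shows that reopening covers their shortfall.

**LEMMA 10:** If $j\in\mathcal J_l$, $X\ge1/2$ and $p_j<\alpha$, then $K_j\ge\alpha-p_j$.

**PROOF:** Write $\sigma=\sigma_{jt}$. Lemma 9 gives $\sigma<\eta<\gamma$. By (14), all legs of $j$ have capacity one, and at most $\sigma/\delta$ of them have $q_{it}>\delta$. Any leg of capacity one has at most $\alpha$ bookings in expectation. We proceed in three steps.

*Step 1: The itinerary is often blocked exactly once.* Let $n=\sum_{i\in\mathcal L_j}Y_{it}$. We have $\mathbb En\le\alpha L$ and $\mathbb P(n=0)<\alpha$, so

$$\mathbb P(n=1)\ge2-2\,\mathbb P(n=0)-\mathbb En\ge\alpha(L-2\eta).$$

For $i\in\mathcal L_j$ with $q_{it}\le\delta$ and for $u<t$, let $B_{iu}$ be the event that leg $i$ is booked in period $u$. Put $W_{iu}=(1-N/X)\,\mathbf 1(n=1)\,\mathbf 1(B_{iu})$. Since $\mathbb EN\le\alpha X$, we obtain

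$$\sum_{i,u}\mathbb EW_{iu}\ge\mathbb P(n=1)-\frac{\alpha\sigma}\delta-\alpha\ge\alpha\Big(L-1-2\eta-\frac\sigma\delta\Big).\tag{15}$$

*Step 2: The blocking booking is often a dummy.* The variable $W_{iu}$ lies in $[0,1]$ and is a function of the sequence of booked itineraries alone. We couple two runs of the policy, one with $\chi_u=0$ and one with $\chi_u=1$. They share all other coins and all bookings up to and including period $u$. On $B_{iu}$, let $k$ be the itinerary booked in period $u$.

As long as the bookings agree, the two runs have the same clear itineraries. The reopened itineraries differ only in that the second run also has those reopened by the booking of $k$. In a later period $u'$, for a type $l'$ that uses (13), these raise $M$ by an amount

$$\Delta_{l'}\le\rho\sum_{i'\in\mathcal L_k}X_{i'l'u'}\,\mathbf 1(q_{i'u'}\le\delta).$$

The new entries of $z$ sum to at most $\Delta_{l'}$. As $M$ increases, $\phi$ falls to some $\phi'$, while $\phi M$ does not decrease. The old entries therefore fall in total by at most $(\phi-\phi')M\le\phi'\Delta_{l'}\le\Delta_{l'}$. Types that use (12) are unaffected. We can thus couple the next booking so that the runs disagree with probability at most $\sum_{l'}\lambda_{l'u'}\Delta_{l'}$.

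For each leg $i'$, the quantities $D_{i'u'}$ sum to at most $\delta$ over the periods with $q_{i'u'}\le\delta$. Given $B_{iu}$, the runs therefore ever disagree with probability at most $\rho L\delta$. Hence

$$\mathbb E[\chi_uW_{iu}]=\epsilon\,\mathbb E[W_{iu}\mid\chi_u=1]\ge\epsilon\,[\mathbb EW_{iu}-\rho L\delta\,\mathbb P(B_{iu})].$$

We add over $i$ and $u$, and use (15) and $\sum_{i,u}\mathbb P(B_{iu})\le\alpha L$. This gives

$$\mathbb E\Big[\Big(1-\frac NX\Big)\mathbf 1(j\text{ reopened})\Big]\ge\epsilon\alpha\Big(L-1-2\eta-\frac\sigma\delta-\rho L^2\delta\Big).\tag{16}$$

*Step 3: Other dummies interfere little.* When $j$ is reopened, the itineraries reopened by the same dummy contribute at most $\rho L\delta$ to $M$, by (7). Let $M'$ be the rest of $M$. Since $\rho(L+1)\delta\le1/2\le X$, we have

$$\phi\ge\frac{X-N}{X+M'}\ge1-\frac NX-\frac{M'}X.$$

Consider two legs of capacity one. The probability that their first bookings occur in different periods and are both dummies is at most $2\epsilon^2\alpha$. Indeed, for each of the two orders, the earlier leg has a dummy as its first booking with probability at most $\epsilon\alpha$, and the later coin is independent of the past and of the booking in its period. Adding over the legs of $j$, the itineraries in $\mathcal J_l$ and their legs gives

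$$\mathbb E[M'\,\mathbf 1(j\text{ reopened})]\le2\rho XL^2\epsilon^2\alpha.$$

We combine this with (16) and $\rho\epsilon=\delta$ to obtain

$$K_j\ge\alpha\delta\,[L-1-2\eta-(\rho+2)L^2\delta]-\alpha\sigma=\frac\alpha{50}\Big(0.76-\frac{1.01}L\Big)-\alpha\sigma\ge\alpha(\eta-\sigma),$$

where the last inequality uses $L\ge2$. By Lemma 9, $\alpha(\eta-\sigma)\ge\alpha-p_j$. □

**PROPOSITION 11:** If $L\ge2$, then the policy is well defined and sells $j$ in period $t$ with probability at least $d_{jt}/\Gamma_L$.

**PROOF:** We complete the induction step. Lemma 9 gives $p_j>0$ and $\theta_j\le1/(1-\eta+\sigma_j)$, and Lemma 10 gives $\theta'_j\le1$. It remains to check attainability.

Suppose that $X<1/2$. Let $\bar\theta=1/(1-\eta)$ and $\underline\theta=1/(1-\eta+\gamma)$, which satisfy $\bar\theta+\underline\theta<2$. If $\sigma_j\ge\gamma$, then $z_j/v_j\le\underline\theta(1-X)$. If $\sigma_j<\gamma$, then (14) shows that the legs of $j$ have capacity one and $q_{it}<\gamma$. By (6)–(7), we then have $z_j/v_j\le\bar\theta\gamma\le\underline\theta(1-X)$. Hence

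$$\sum_jz_j+\max_jz_j/v_j\le\bar\theta X+\underline\theta(1-X)\le1.$$

Suppose that $X\ge1/2$. A clear itinerary has $z_j/v_j\le s_l$, and a reopened one has $z_j/v_j\le\phi\rho\delta$ by (6)–(7). Hence

$$\sum_jz_j+\max_jz_j/v_j\le N+s_l+\phi(M+\rho\delta)\le X+s_l=1.$$

The policy is therefore well defined and sells $j$ with probability $(1-\epsilon)\alpha d_{jt}$. Finally, for $L\ge2$,

$$(1-\epsilon)\,\Gamma_L=L+0.996-\frac{0.001996}L\ge L+0.995=\frac1\alpha.\qquad\square$$

The parameters of this policy can be obtained by simulation. The proofs use only that the booking probabilities are at most $\alpha d_{jt}$, that each $\theta_j$ is at most its stated value, and that $\theta'_j\le1$. Given $\omega\in(0,1)$, we proceed period by period and replace first $p_j$, then $K_j$, by estimates that exceed them by an amount in $[0,\omega\alpha/3]$.

The simulated variables lie in $[0,10]$. By Hoeffding's inequality, polynomially many runs in the input size and $1/\omega$ make all estimates this accurate with probability at least $1-\omega/3$. On this event, each booking probability lies between $(1-2\omega/3)\alpha d_{jt}$ and $\alpha d_{jt}$. If an inaccurate estimate makes a rule invalid, we offer nothing. The resulting policy earns at least $(1-\omega)Z_C/\Gamma_L$ in expectation.

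## 7. CONCLUSIONS

For the logit model with disjoint consideration sets and one seat per leg in each purchase, we strengthened the asymptotic tightness result of [11] with a guarantee that holds at all capacities. The guarantee is strictly better than $L+1$ for every $L$, and it comes from a linear program of polynomial size.

We did not optimize the constant $1/500$. When $L$ is one or a prime power, the worst-case ratio $Z_C/V^*$ lies between $L$ and $\Gamma_L$, and its exact value remains open.

## APPENDIX A

### Bounding the Right Sides of (10) and (11)

On $[1/2,1]$, we have $F(y)=y/3$. On $[0,1/2]$, the function $F$ is concave, and its tangents of slopes $1/3$ and $2/9$ give

$$F(y)\le y/3+0.0858,\qquad F(y)\le(1+2y)/9.\tag{17}$$

Put $z=x+s$.

For (10), we show that $[F(x)+F(s)-\frac4{75}]^2+0.1191(1-z)\le0.13824$. If the bracket is negative, the left side is at most $(4/75)^2+0.1191<0.122$. We may therefore replace the bracket by any upper bound.

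If $x$ or $s$ exceeds $1/2$, then (17) bounds the left side by $(z/3+0.0325)^2+0.1191(1-z)$. This is convex in $z$, and it is below $0.134$ at both $z=1/2$ and $z=1$.

Otherwise, let $u=1+z\in[1,2]$. By concavity, the bracket is at most $2F(z/2)-\frac4{75}=\frac23(3.92-u-3/u)$. It is then enough to show that

$$u^2(0.268u-0.22496)-(u^2-3.92u+3)^2\ge0.$$

With $e=u-3/2\in[-1/2,1/2]$, this polynomial equals

$$0.00144-0.02508\,e+e^2(1.39464+2.108\,e-e^2).$$

For $e\le0$, all three terms are nonnegative. For $e\ge0$, the polynomial is at least $0.00144-0.02508e+e^2$, which has a negative discriminant.

For (11), we show that $[0.28-\frac r3+F(x)+F(s)]^2+0.1191(r-z)\le0.20736$ when $z\le r\le1/2$. The bracket is positive and the left side is convex in $r$, so we check the two endpoints. At $r=z$, the first bound in (17) gives at most $0.4516^2<0.204$. At $r=1/2$, the second bound gives at most $(0.3356+2z/9)^2+0.1191(1/2-z)$. This is convex in $z$, and it is below $0.2$ at both $z=0$ and $z=1/2$.

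## APPENDIX B

### Flight Legs with at Least Two Seats

Fix a leg $i$ with $c=c_i\ge2$ and write $Y=Y_{it}$. Under the induction assumption of Section 6.2, we show that $\mathbb EY\ge\frac{99}{98}\,c\,\mathbb P(Y=c)$.

Only clear itineraries book this leg, so $Y\le c$. By (14) and $\gamma\ge\eta$, the probability of a booking in period $u<t$, given the past, is at most

$$\mu_u=\frac{D_{iu}}{1+(1-\gamma)q_{iu}/c}.$$

Since $D_{iu}=q_{iu}-q_{i,u+1}$, we have

$$m:=\sum_{u<t}\mu_u\le c\int_0^1\frac{dy}{1+(1-\gamma)y}\le0.7c.$$

Suppose that $c\ge4$, and let $k=\lfloor c/4\rfloor\ge c/7$. Markov's inequality, applied to the bookings after the $k$th, gives

$$\mathbb P(Y=c)\le\frac{0.7c}{c-k}\,\mathbb P(Y\ge k)\le\frac{14}{15}\,\mathbb P(Y\ge k).$$

Thus $\mathbb EY\ge k\,\mathbb P(Y\ge k)+(c-k)\,\mathbb P(Y=c)\ge(c+k/14)\,\mathbb P(Y=c)$, and $k/14\ge c/98$.

Suppose that $c\in\{2,3\}$. From $D_{iu}\le\min\{1,q_{iu}\}$ we get $\mu_u\le0.76$, so $1-\mu_u\ge\exp(-1.9\mu_u)$. The number of bookings after the first is stochastically dominated by a sum $Q$ of independent Bernoulli variables with means $\mu_u$. We have

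$$\mathbb P(Q=0)\ge\exp(-1.9m),\qquad\mathbb P(Q\le1)\ge(1+m)\exp(-1.9m).$$

Both bounds decrease in $m$. Using $m\le0.7c$, we obtain $\mathbb P(Q\le c-2)\ge0.05$ for both values of $c$. Hence $\mathbb P(Y=c)\le0.95\,\mathbb P(Y\ge1)$, and

$$\mathbb EY\ge\mathbb P(Y\ge1)+(c-1)\,\mathbb P(Y=c)\ge(c+0.05)\,\mathbb P(Y=c)\ge\tfrac{99}{98}\,c\,\mathbb P(Y=c).$$

## REFERENCES

[1] S. Alaei, Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers, SIAM J Comput 43 (2014), 930–972.

[2] M. Braverman, M. Derakhshan, and A. Molina Lovett, Max-weight online stochastic matching: Improved approximations against the online benchmark, Proc ACM Conference on Economics and Computation, 2022.

[3] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, and D. Wajc, New philosopher inequalities for online Bayesian matching, via pivotal sampling, Proc ACM-SIAM Symposium on Discrete Algorithms, 2025.

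[4] O. El Housni and U. Hennebelle, A unified framework for assortment optimization and matching under MNL choice, arXiv:2610.35389, 2026.

[5] G. Gallego, G. Iyengar, R. Phillips, and A. Dubey, Managing flexible products on a network, CORC Technical Report TR-2004-01, Columbia University, 2004.

[6] G. Gallego, A. Li, V.-A. Truong, and X. Wang, Online resource allocation with customer choice, arXiv:1511.01837, 2015.

[7] G. Gallego, R. Ratliff, and S. Shebalov, A general attraction model and sales-based linear program for network revenue management under customer choice, Oper Res 63 (2015), 212–232.

[8] S. Jasin and S. Kumar, A re-solving heuristic with bounded revenue loss for network revenue management with customer choice, Math Oper Res 37 (2012), 313–345.

[9] S. Kunnumkal and K. Talluri, A note on relaxations of the choice network revenue management dynamic program, Oper Res 64 (2016), 158–166.

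[10] S. Kunnumkal and K. Talluri, Choice network revenue management based on new tractable approximations, Transp Sci 53 (2019).

[11] S. Kunnumkal and H. Topaloglu, A refined deterministic linear program for the network revenue management problem with customer choice behavior, Naval Res Logist 55 (2008), 563–580.

[12] G. Li, Z. Wang, and J. Zhang, Constant regret in network revenue management with multinomial logit choice, arXiv:2612.29836, 2026.

[13] Q. Liu and G. van Ryzin, On the choice-based linear programming model for network revenue management, M&SOM 10 (2008), 288–310.

[14] W. Ma, C. MacRury, and J. Zhang, Online contention resolution schemes for network revenue management and combinatorial auctions, arXiv:2403.05378, 2024.

[15] W. Ma, D. Simchi-Levi, and J. Zhao, Dynamic pricing (and assortment) under a static calendar, Management Sci 67 (2021), 2292–2313.

[16] Y. Ma, P. Rusmevichientong, M. Sumida, and H. Topaloglu, An approximation algorithm for network revenue management under nonstationary arrivals, Oper Res 68 (2020), 834–855.

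[17] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, Online stochastic max-weight bipartite matching: Beyond prophet inequalities, arXiv:2102.10261, 2021.

[18] T. Vossen and D. Zhang, Reductions of approximate linear programs for network revenue management, Oper Res 63 (2015), 1352–1371.

[19] D. Zhang and D. Adelman, An approximate dynamic programming approach to network revenue management with customer choice, Transp Sci 43 (2009), 381–394.
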